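\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\BC}{\texttt{BC}}
\newcommand{\dnf}{\texttt{DNF}}
\newcommand{\cnf}{\texttt{CNF}}
\newcommand{\parity}{\mathrm{par}}

\title{On the Price of Computational Intelligibility:\\
Nine XAI Queries Become Tractable\\ at an Arbitrarily Small Loss of Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{computational intelligibility} of a family of Boolean classifiers is the set of XAI queries that it answers in polynomial time. For nine such queries, Audemard et al.\ (2021) showed that decision trees offer all of them, whereas \dnf\ formulae, decision lists, tree ensembles and neural nets offer none unless $\mathsf{P}=\mathsf{NP}$. We prove that this gap can be closed at an arbitrarily small loss of accuracy. We define a syntactic family that offers the nine queries, exact counting included. A randomized compiler maps any Boolean circuit $f$ to a member $h$ of this family, in time polynomial in the size of $f$ and in $1/\varepsilon$, so that $\Pr[h(\vec x)\neq f(\vec x)]\le\varepsilon$ for \emph{every} instance $\vec x$. Hence every efficiently PAC learnable class is efficiently learnable with hypotheses that offer the nine queries. The answers are exact for $h$ but need not hold for $f$, and the prime implicant explanations are long. Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, long explanations cannot always be avoided. Monotonicity in $k$ chosen features can be preserved at a cost of $2^{O(k)}$. When it must be preserved in all features, three queries remain attainable, two are attainable exactly when monotone duality is in $\mathsf{BPP}$, and four are unattainable unless $\mathsf{NP}\subseteq\mathsf{BPP}$.
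\end{abstract}

\section{Introduction}

\emph{How much accuracy must be given up to obtain an intelligible classifier?} The question has a mathematical meaning once both criteria are defined. Accuracy is the probability of labeling a random instance correctly. For intelligibility, Audemard et al.\ \cite{ABB21} proposed to fix a portfolio of explanation and verification queries, and to rate a family of classifiers by the queries that it answers in polynomial time. Their portfolio, drawn from \cite{AKM20}, is recalled in Table~\ref{tab}. They found two extremes. Decision trees offer all nine queries. Each of the nine is $\mathsf{NP}$-hard for \dnf\ formulae, decision lists, random forests, boosted trees, Boolean multilayer perceptrons and binarized neural networks. Comparisons of the same kind have been made for other queries, families and parameters \cite{BMPS20,OPRS24,BAZK25}.

These results suggest a trade-off with accuracy, and knowledge compilation points in the same direction. Exact translation into a language with tractable clausal entailment requires superpolynomial size unless $\mathsf{NP}\subseteq\mathsf{P/poly}$ \cite{SK96,DM02}. For d-DNNF circuits, and hence for decision trees, even approximation can require exponential size \cite{dCM20}. However, a learner does not have to represent its target exactly, and it does not have to use a known language. The conclusion of \cite{ABB21} calls for a study of the intelligibility of classes that can be learned from few examples, with $r$-decision lists as the prototype. For such a class, the practical question is whether \emph{any} efficient learner can return accurate hypotheses that offer the nine queries.

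We answer this question positively for all efficiently learnable classes at once. The main contribution is a family \BC\ of \emph{block classifiers} with two unconditional properties.
\begin{itemize}
\item \BC\ offers the nine queries, by deterministic and exact algorithms. It also offers enumeration by increasing linear cost under a partial assignment. Membership in \BC\ can be checked in polynomial time (Proposition~\ref{prop:queries}).
\item Every Boolean circuit can be compiled into \BC, in time polynomial in its size and in $1/\varepsilon$, so that each single prediction changes with probability at most $\varepsilon$. The compiler needs no knowledge of the data distribution, and it can leave all predictions on a given training set unchanged (Proposition~\ref{prop:compile}).
\end{itemize}

We then examine what is lost. The answers describe the compiled classifier, which is the one to be deployed, and may be false of the original. Its explanations are long, and we prove that this is sometimes unavoidable unless $\mathsf{NP}\subseteq\mathsf{P/poly}$ (Proposition~\ref{prop:limits}). A user may also require monotonicity, as in the example of \cite{ABB21} where a higher income must not cause a loan to be refused. The compiler preserves monotonicity in $k$ chosen features at a cost of $2^{O(k)}$, and $2^{o(k)}$ is impossible under the randomized Exponential Time Hypothesis (ETH). When all features are concerned, we determine the status of each of the nine queries (Proposition~\ref{prop:mono} and Table~\ref{tab}).

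\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|c|c|}
\hline
\textbf{Query} & \textbf{Task} & \textbf{Attainable} & \textbf{Preserving monotonicity}\\
\hline\hline
DPI & find a prime implicant explanation & yes & yes\\
EIN & list the instances of a class & yes & yes\\
IMA & test for mandatory or forbidden features & yes & yes\\
\hline
IIR & test a feature for irrelevance & yes & iff $\textsc{Dual}\in\mathsf{BPP}$\\
IMO & test a feature for (anti-)monotonicity & yes & iff $\textsc{Dual}\in\mathsf{BPP}$\\
\hline
EMC & list minimum-cardinality explanations & yes & only if $\mathsf{NP}\subseteq\mathsf{BPP}$\\
ECO & list counterfactual explanations & yes & only if $\mathsf{NP}\subseteq\mathsf{BPP}$\\
MCP & compute the largest distance to a prototype & yes & only if $\mathsf{NP}\subseteq\mathsf{BPP}$\\
CIN & count the instances of a class & yes & only if $\mathsf{NP}\subseteq\mathsf{BPP}$\\
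\hline
\end{tabular}
\caption{Queries that a polynomial-time approximate compiler can make tractable. In the third column, one family serves for all queries. \textsc{Dual} is the monotone duality problem.}\label{tab}
\end{table}

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:block} defines block classifiers. Section~\ref{sec:queries} states the queries and reduces six of them to an optimization problem. The main results are proved in Section~\ref{sec:main}, and their limits in Section~\ref{sec:limits}. Section~\ref{sec:concl} concludes.

\section{Formal Preliminaries}\label{sec:prelim}

Let $[n]=\{1,\dots,n\}$ and $\B=\{0,1\}$. An \emph{instance} is a vector $\vec x\in\B^n$. Sums of Boolean vectors and products with Boolean matrices are taken over $\mathbb F_2$, and $\parity(\vec x)$ is the number of ones of $\vec x$ modulo $2$. Distances are Hamming distances, and $\le$ is the coordinatewise order. A \emph{term} is a consistent conjunction of literals, and its models form a \emph{subcube}. A \emph{linear cost} is an integer-valued function $\vec x\mapsto\sum_i\omega_ix_i$ with $\vec\omega\in\mathbb Z^n$.

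Let $\vec x$ and $\vec x'$ differ only in coordinate $i$, with $x_i=0$. The pair is a \emph{rising edge} of $f$ in direction $i$ if $f(\vec x)<f(\vec x')$, and a \emph{falling edge} if $f(\vec x)>f(\vec x')$. The function $f$ is \emph{monotone in $x_i$} if it has no falling edge in direction $i$. It is \emph{monotone} if this holds for all $i$.

A \emph{family} of classifiers is a set of strings. Each string $h$ represents a Boolean function of some number $n$ of features, also written $h$. The size $|h|\ge n$ is the length of the string. We always require that $h(\vec x)$ be computable in polynomial time, so every classifier translates in polynomial time into a Boolean circuit. This covers the seven families of \cite{ABB21}, with numerical parameters written in binary. A family \emph{offers} a query if a deterministic algorithm answers it in polynomial time, or with polynomial delay in the case of an enumeration.

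A concept class is \emph{efficiently PAC learnable} with hypotheses in a family \cite{Val84} if some algorithm does the following for every target in the class and every distribution. From labeled random examples, it returns a member of the family whose error is at most $\varepsilon$ with probability at least $1-\delta$. Its running time must be polynomial in $n$, the size of the target, $1/\varepsilon$ and $1/\delta$.

\section{Block Classifiers}\label{sec:block}

A block classifier partitions the instances into blocks of polynomial size. It copies a given circuit on most of a typical block, and overrides it at two kinds of positions. \emph{Marked} positions ensure that a search by increasing cost meets both classes early. \emph{Reserved} positions give all blocks the same number of positive instances.

\paragraph{Marks.}
Fix $m,e\ge1$ and let $E=2^e$. Let $Q$ be the least power of two with $Q\ge16mE$. Represent the field $\mathbb F_Q$ by bit strings, using the lexicographically first irreducible polynomial of degree $\log_2Q$. For $\alpha,\beta\in\mathbb F_Q$, define the linear map $H_{\alpha,\beta}:\B^m\to\B^e$ by
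\[
H_{\alpha,\beta}(\vec z)=\text{the first $e$ bits of }\ \beta\sum_{i=1}^m z_i\alpha^i .
\]
For an interval $I\subseteq[m]$, let $\vec z_I$ be $\vec z$ with the coordinates outside $I$ set to $0$. The \emph{marks} of $\vec z$ form the set
\[
\Lambda(\vec z)=\Big\{\big(H_{\alpha,\beta}(\vec z_{(0,i_1]}),\,H_{\alpha,\beta}(\vec z_{(i_1,i_2]}),\,H_{\alpha,\beta}(\vec z_{(i_2,i_3]})\big):\ \alpha,\beta\in\mathbb F_Q,\ 0\le i_1\le i_2\le i_3\le m\Big\}.
\]
This subset of $\B^{3e}$ is computable in time polynomial in $m$ and $E$, and
\begin{equation}\label{eq:lambda}
|\Lambda(\vec z)|\le\lambda:=(m+1)^3Q^2\le2^{10}(m+1)^5E^2 .
\end{equation}
For large $E$, the marks of $\vec z$ are thus a small fraction of the $E^3$ strings. The next lemma shows that every string nevertheless appears early as a mark.

\begin{lemma}\label{lem:marks}
Let $N=(m+1)^6(224E)^{13}+1$. Let $\Gamma\subseteq\B^m$ be a subcube with at least $N$ points, ordered by an injective linear cost. For all $\vec u\in\B^{3e}$ and $c\in\B$, one of the $N$ cheapest points $\vec z$ of $\Gamma$ satisfies $\vec u\in\Lambda(\vec z)$ and $\parity(\vec z)=c$.
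\end{lemma}

\begin{proof}
Let $\vec z^*$ be the cheapest point of $\Gamma$. The points of $\Gamma$ are the vectors $\vec z^*+\vec d$, where the \emph{offset} $\vec d$ is supported on the free coordinates of $\Gamma$. The cost of $\vec z^*+\vec d$ exceeds that of $\vec z^*$ by $\sum_i|\omega_i|d_i$. We call this number the cost of $\vec d$.

Say that $\theta$ is \emph{feasible} if $[m]$ can be cut into seven consecutive intervals, each supporting at least $16E$ offsets of cost at most $\theta$. Since $|\Gamma|\ge(16E)^7$, there are at least $7\log_2(16E)$ free coordinates, so a feasible value exists. Let $\theta>0$ be the least one. Let $I_1,\dots,I_7$ be corresponding intervals, and let $W_j$ be the set of offsets of cost at most $\theta$ supported on $I_j$. We first find a suitable offset of cost at most $7\theta$, and then count the offsets in that range.

\emph{Finding the offset.} Draw $\alpha$ and $\beta$ uniformly, and write $H=H_{\alpha,\beta}$. For $\vec d\ne\vec d'$, the polynomial $\sum_i(d_i+d'_i)\alpha^i$ vanishes with probability at most $m/Q\le1/(16E)$. When it does not vanish, its product with $\beta$ is uniform. Hence $\Pr[H(\vec d)=H(\vec d')]\le1/(16E)+1/E$.

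Let $p_j(H)$ be the probability that two independent uniform elements of $W_j$ have the same image under $H$. Then
\[
\mathbb E[p_j(H)]\le\frac1{|W_j|}+\frac1{16E}+\frac1E\le\frac9{8E}.
\]
By the Cauchy--Schwarz inequality, $p_j(H)\ge1/|H(W_j)|\ge1/E$. Markov's inequality for $p_j(H)-1/E$ therefore gives $\Pr[|H(W_j)|\le E/2]\le1/8$. So we can fix $\alpha,\beta$ such that $|H(W_j)|>E/2$ for all $j\le6$.

If two subsets of $\B^e$ each contain more than half of its elements, their sumset is $\B^e$. Thus
\[
H(W_1)+H(W_2)=H(W_3)+H(W_4)=H(W_5)+H(W_6)=\B^e .
\]
Let $i_1,i_2,i_3$ be the right ends of $I_2,I_4,I_6$. By linearity, there are $\vec d_j\in W_j$ such that the mark of $\vec z^*+\vec d_1+\dots+\vec d_6$ for these parameters is $\vec u$. Adding an element of $W_7$ leaves this mark unchanged. The set $W_7$ is closed downward and has more than one element, so it contains $\vec 0$ and a unit vector. One of these two gives parity $c$. The total offset costs at most $7\theta$.

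\emph{Counting the offsets.} Scan $[m]$ from left to right, and close the current interval as soon as it supports at least $16E$ offsets of cost strictly below $\theta$. Adding a coordinate at most doubles this number, so each interval supports fewer than $32E$ such offsets. If seven intervals were closed, a value below $\theta$ would be feasible. Hence there are at most seven intervals, counting a last unclosed one. Call \emph{piece} an offset of cost below $\theta$ that is supported on one of them. There are fewer than $224E$ pieces, and $\vec 0$ is one.

Let $\vec d$ cost less than $7\theta$. Scan its ones from left to right and accumulate them into a piece. Start a new piece on entering a new interval. Whenever the next one would bring the current piece to cost $\theta$ or more, set that one aside and start a new piece. Each one that is set aside accounts, together with the piece before it, for a cost of at least $\theta$. This therefore happens at most six times. So $\vec d$ is a sum of at most $13$ pieces and at most six unit vectors. It follows that at most $N-1$ offsets cost less than $7\theta$. By injectivity, at most one costs exactly $7\theta$.
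\end{proof}

\paragraph{Syntax.}
Let $n=k+3e+m$ with $k\ge0$. Write an instance as $\vec x=(\vec v,\vec y)$, where $\vec v\in\B^k$ holds the features in which monotonicity is required.\footnote{These can be any $k$ features, since a permutation can be added to the description. The reader may take $k=0$ on a first reading, in which case a context is an instance and a rule is a label.} We call $\vec y$ the \emph{context}, and split it as $\vec y=(\vec u,\vec w)$ with $\vec u\in U=\B^{3e}$ and $\vec w\in\B^m$. Let $L=|U|=E^3$. A \emph{rule} is the truth table of a monotone function of $\vec v$.

\begin{definition}[Block classifier]
A block classifier consists of the numbers $m$, $2^k$ and $L$, written in unary, together with:
\begin{itemize}
\item a Boolean circuit $C$ with $n$ inputs;
\item a matrix $M\in\B^{m\times3e}$, a vector $\vec\sigma\in U$, and a set $J\subseteq U$ of reserved positions;
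\item an integer $q$ with $2^k\lambda\le q\le2^k(L-\lambda)$;
\item a table $\Theta$ that assigns rules to a list of distinct contexts.
\end{itemize}
For some context $\vec a$, the table must assign the rule $v_1\wedge\dots\wedge v_k$ to $\vec a$ and to its complement $\overline{\vec a}$, and the rule $0$ to every context at distance $1$ from one of them. We call these contexts the \emph{stars} of $\vec a$. The family \BC\ consists of the block classifiers and of all full truth tables.
\end{definition}

\paragraph{Semantics.}
Let $f(\vec v,\vec y)=\max_{\vec v'\le\vec v}C(\vec v',\vec y)$. This function is monotone in $\vec v$, and it equals $C$ whenever $C$ is. For $\vec z\in\B^m$, \emph{block} $\vec z$ consists of the instances with contexts $(\vec u,\vec z+M\vec u)$, for $\vec u\in U$. We call $\vec u$ the \emph{position} in the block. The $2^m$ blocks partition $\B^n$. The marked positions of block $\vec z$ are $P_{\vec z}=\vec\sigma+\Lambda(\vec z)$. A function $h_0$ is defined on block $\vec z$ as follows.
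\begin{enumerate}
\item Instances at positions in $P_{\vec z}$ receive the label $\parity(\vec z)$.
\item Instances at positions outside $J\cup P_{\vec z}$ receive their label under $f$.
\item Let $F=J\setminus P_{\vec z}$, and let $\Delta$ be $q$ minus the number of ones assigned so far. If $0\le\Delta\le2^k|F|$, the block is \emph{regular}. The $\Delta$ lexicographically largest pairs $(\vec u,\vec v)\in F\times\B^k$ then receive $1$, and the other pairs receive $0$.
\item If the block is not regular, undo step 2, recompute $\Delta$, and fill the block as in step 3 with $F=U\setminus P_{\vec z}$.
\end{enumerate}
Step 4 is always possible, because there $0\le q-2^k\lambda\le\Delta\le q\le2^k|F|$. The classifier $h$ applies the rule in $\Theta$ if the context is listed there, and equals $h_0$ otherwise.

\begin{example}
To illustrate the steps, ignore the size constraints and take $k=0$, eight positions, $q=4$ and $J=\{7,8\}$. Suppose that $f$ reads $(1,0,0,1,1,0,1,0)$ on a block of even parity whose only marked position is the first. Steps 1 and 2 give $(0,0,0,1,1,0,\ast,\ast)$. So $\Delta=2$, the block is regular, and $h_0$ reads $(0,0,0,1,1,0,1,1)$.
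\end{example}

\section{XAI Queries as Optimization Problems}\label{sec:queries}

We recall the queries of \cite{ABB21}, for a classifier $h$, an instance $\vec x$, a class $c\in\B$, a term $t$ and a feature $x_i$.
\begin{itemize}
\item \textbf{EMC.} Among the $\vec x'\le\vec x$ with $h(\vec x')=h(\vec x)$, list those with the fewest ones.
\item \textbf{DPI.} Find a subset-minimal term that is satisfied by $\vec x$ and on whose models $h$ is constant.
\item \textbf{ECO.} Among the $\vec x'$ with $h(\vec x')\ne h(\vec x)$, list those closest to $\vec x$.
\item \textbf{CIN} and \textbf{EIN.} Count, respectively list, the instances of class $c$.
\item \textbf{IMA.} Decide whether all instances of class $c$ satisfy $t$ (mandatory), or whether none does (forbidden).
\item \textbf{IIR.} Decide whether class $c$ is closed under flipping $x_i$.
\item \textbf{IMO.} Decide whether class $c$ is closed under setting $x_i$ to $1$ (monotone), or to $0$ (anti-monotone).
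\item \textbf{MCP.} Compute the largest distance from $\vec x$ to an instance of class $h(\vec x)$.
\end{itemize}
All versions of IIR and IMO are settled by knowing whether $h$ has a rising edge, and whether it has a falling edge, in direction $i$. We add one query, which also covers counterfactuals with feature costs and immutable features.

\begin{definition}[ERI: Enumerating Ranked Instances]\mbox{}
\begin{itemize}
\item \underline{Input:} A classifier $h$, a class $c$, a term $t$, and a linear cost with weights in binary.
\item \underline{Output:} The instances of class $c$ that satisfy $t$, by nondecreasing cost.
\end{itemize}
\end{definition}

For an enumeration query, the suffix [1] denotes the problem of producing a first output or reporting that there is none.

\begin{lemma}\label{lem:eri}
A family that offers \textup{ERI[1]} also offers \textup{ERI, EMC, DPI, ECO, EIN, IMA} and \textup{MCP}.
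\end{lemma}

\begin{proof}
For ERI we use Lawler's method \cite{Law72}. Keep a heap of disjoint subcubes, each stored with a cheapest instance of class $c$, starting from $t$. Remove the best entry and output its instance. Split the rest of its subcube into at most $n$ subcubes, solve ERI[1] on each, and insert those that contain an instance of class $c$. The heap never has more than $2^n$ entries, so the delay is polynomial. The other queries follow.
\begin{itemize}
\item \textbf{EIN.} Use ERI with the empty term.
\item \textbf{EMC.} Use the class $h(\vec x)$, the term that fixes the zeros of $\vec x$, and unit weights. Stop when the cost first increases.
\item \textbf{ECO, MCP.} Up to a constant, the distance from $\vec x$ is the linear cost with $\omega_i=1-2x_i$. For ECO, use this cost and the class $1-h(\vec x)$, and stop when the cost first increases. For MCP, use ERI[1] with $-\vec\omega$ and the class $h(\vec x)$.
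\item \textbf{DPI.} ERI[1] tests whether a term covers an instance of class $1-h(\vec x)$. Start from $\vec x$, consider each literal once, and delete it if the resulting term covers no such instance.
\item \textbf{IMA.} The term $t$ is forbidden if it covers no instance of class $c$. It is mandatory if the negation of each of its literals is forbidden.\qedhere
\end{itemize}
\end{proof}

\section{On the Intelligibility of Approximate Classifiers}\label{sec:main}

The main result has two parts. The first holds for every member of \BC, however it was produced.

\begin{proposition}\label{prop:queries}
Membership in \BC\ is decidable in polynomial time. The family \BC\ offers \textup{ERI} and each of \textup{EMC, DPI, ECO, CIN, EIN, IMA, IIR, IMO, MCP}. Every block classifier is monotone in its first $k$ features.
\end{proposition}

\begin{proof}
The defining conditions can be checked directly, and truth tables are handled by exhaustive search. Let $h$ be a block classifier. Since $2^k$ and $L$ are in unary, a whole block can be labeled in polynomial time, and the number $N$ of Lemma~\ref{lem:marks} is polynomial in $|h|$.
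\begin{itemize}
\item \textbf{CIN.} Every block contains exactly $q$ models of $h_0$, so $h_0$ has $q2^m$ models. Correct this number by comparing $h$ with $h_0$ on the $2^k|\Theta|$ instances whose context is in the table. Subtracting the result from $2^n$ gives the size of the other class.

\item \textbf{IIR, IMO.} In each context, $h$ is a monotone function of $\vec v$. Indeed, it is a constant, a restriction of $f$, the indicator of a final segment of the lexicographic order, or a rule of $\Theta$. So there is no falling edge in a direction $i\le k$, while the rule at $\vec a$ provides a rising edge. For $i>k$, the instances $(\vec 1,\vec a)$ and $(\vec 1,\overline{\vec a})$ are positive, have opposite values of $x_i$, and become negative when $x_i$ is flipped. So both kinds of edges exist in direction $i$.

\item \textbf{ERI[1] for $h_0$.} Replace $\omega_i$ by $2^n\omega_i+2^{i-1}$. This makes the cost injective and preserves its strict inequalities. Consider each of the at most $2^kL$ pairs $(\vec v,\vec u)$ consistent with $t$. As $\vec w$ ranges over the values allowed by $t$, the block index $\vec z=\vec w+M\vec u$ ranges over a subcube $\Gamma$. Up to a constant, the cost is an injective linear cost of $\vec z$.

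Compute the $N$ cheapest points of $\Gamma$, or all of them if there are fewer. To do so, assign the coordinates one at a time and keep only the $N$ cheapest prefixes. If $|\Gamma|\ge N$, then by Lemma~\ref{lem:marks} one of the listed points has $\vec u+\vec\sigma\in\Lambda(\vec z)$ and $\parity(\vec z)=c$. Position $\vec u$ is marked in this block, so the corresponding instance has class $c$. In all cases, the cheapest instance of class $c$ that extends $(\vec v,\vec u)$ and satisfies $t$ is therefore on the list, if it exists. Evaluate $h_0$ on all the lists and return the best instance.

\item \textbf{ERI[1] for $h$.} By Lemma~\ref{lem:eri} we can run ERI for $h_0$. Run it until it ends or outputs an instance whose context is not in $\Theta$. This takes at most $2^k|\Theta|+1$ outputs. Compare the result with the instances that satisfy $t$, have class $c$ under $h$, and have their context in $\Theta$.
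\end{itemize}
Lemma~\ref{lem:eri} gives the remaining queries.
\end{proof}

The second part says that \BC\ approximates every circuit efficiently. For $k=0$, it places no condition on the circuit.

\begin{proposition}\label{prop:compile}
There is a randomized algorithm with the following behavior. Its input is a number $k\ge0$, a circuit $C$ computing a function $f$ that is monotone in its first $k$ features, a list $S$ of instances, and $\varepsilon\in(0,1)$. It runs in time polynomial in $|C|$, $|S|$, $2^k$ and $1/\varepsilon$. It always returns a member $h$ of \BC\ that is monotone in the first $k$ features and agrees with $f$ on $S$. Moreover,
\[
\Pr[h(\vec x)\ne f(\vec x)]\le\varepsilon\qquad\text{for every }\vec x\in\B^n .
\]
\end{proposition}

\begin{proof}
We first describe the compiler, and then bound its error.

\emph{The compiler.} Let $R$ be the least power of two with $R\ge4/\varepsilon$. Let $E=2^e$ be the least power of two with $E\ge2^{13}n^5R$, and let $L=E^3$. If $2^{n-k}\le L(|S|+1)$, return the truth table of $f$. Otherwise $m=n-k-3e$ satisfies $1\le m<n$, and \eqref{eq:lambda} gives $\lambda\le L/(8R)$.

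Draw $M$ and $\vec\sigma$ uniformly and independently. Let $J$ be the set of positions whose first $\log_2R$ bits agree with those of $\vec\sigma$. Then $|J|=L/R\ge8\lambda$.

For a context $\vec y$, let $\mu(\vec y)\in[0,1]$ be the fraction of the vectors $\vec v$ with $f(\vec v,\vec y)=1$. Draw independent uniform vectors $\vec w_{\vec u}\in\B^m$, and set
\[
T'=\sum_{\vec u\notin J}\mu(\vec u,\vec w_{\vec u}),\qquad q=2^k\Big(T'+\frac{|J|}2\Big).
\]
This $q$ is an integer between $2^k|J|/2$ and $2^k(L-|J|/2)$, so it lies in the required range.

Enter the context of each instance of $S$ in $\Theta$, with the rule that $f$ has in that context. Call $\vec a$ \emph{admissible} if its stars avoid these contexts. The inadmissible contexts form an explicit list of length at most $2(n+1)|S|\le2^{n-k-1}$. Draw $\vec a$ uniformly among the $2^{n-k-1}$ lexicographically first admissible contexts, and add its stars to $\Theta$ with the prescribed rules. The result is a block classifier that agrees with $f$ on $S$. It is monotone in the first $k$ features by Proposition~\ref{prop:queries}.

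\emph{The error.} Fix an instance $\vec x$ with context $(\vec u_0,\vec w_0)$. Its block is $\vec z=\vec w_0+M\vec u_0$. We have $h(\vec x)=f(\vec x)$ unless one of four events occurs.
\begin{itemize}
\item The context belongs to the stars of $\vec a$. The probability is at most $2(n+1)/2^{n-k-1}\le4(n+1)/L\le1/R$.
\item The position $\vec u_0$ is reserved. The probability is $1/R$.
\item The position $\vec u_0$ is marked. Since $\vec\sigma$ is independent of $\vec z$, the probability is at most $\lambda/L\le1/R$.
\item Block $\vec z$ is not regular.
\end{itemize}
To bound the last event, fix $\vec\sigma$, and hence $J$. Let
\[
T=\sum_{\vec u\notin J}\mu\big(\vec u,\ \vec w_0+M(\vec u+\vec u_0)\big).
\]
Then $2^kT$ is the number of models of $f$ at the unreserved positions of block $\vec z$. Two distinct nonzero vectors over $\mathbb F_2$ are linearly independent. So the vectors $M(\vec u+\vec u_0)$, for $\vec u\ne\vec u_0$, are uniform and pairwise independent. It follows that $T$ and $T'$ are independent, that each has variance at most $L/4$, and that their means differ by at most $1$. Hence $\mathbb E[(T-T')^2]\le L/2+1\le L$, and
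\[
\Pr\big[\,|T-T'|>|J|/4\,\big]\le\frac{16L}{|J|^2}=\frac{16R^2}{L}\le\frac1R .
\]
Suppose that $|T-T'|\le|J|/4$. The number of ones assigned in steps 1 and 2 differs from $2^kT$ by at most $2^k\lambda$. Since $|J|\ge8\lambda$,
\[
0\le\frac{|J|}4-\lambda\le\frac{\Delta}{2^k}\le\frac{3|J|}4+\lambda\le|J|-\lambda\le|J\setminus P_{\vec z}| ,
\]
and the block is regular. The total probability of error is thus at most $4/R\le\varepsilon$.
\end{proof}

The bound holds at every instance, so it holds on average under any distribution fixed before compilation. In particular, for any distribution of labeled examples, noisy or not, the expected error of $h$ exceeds the error of $f$ by at most $\varepsilon$.

\begin{corollary}\label{cor:pac}
A concept class that is efficiently PAC learnable with hypotheses in some family is efficiently PAC learnable with hypotheses in \BC.
\end{corollary}

\begin{proof}
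Run the given learner with parameters $\varepsilon/2$ and $\delta/2$. Compile its hypothesis with $k=0$ and error parameter $\varepsilon\delta/4$. By Markov's inequality, the compiled classifier differs from the hypothesis on a set of measure above $\varepsilon/2$ with probability at most $\delta/2$.
\end{proof}

The compilation uses no further examples, and the same argument applies to agnostic learning. By Rivest's theorem \cite{Riv87}, the corollary covers $r$-decision lists for every fixed $r$.

These results differ from earlier work on approximation in that the target family is not fixed in advance. The exponential lower bounds of de Colnet and Mengel \cite{dCM20} concern d-DNNF circuits. Dziugaite, Ben-David and Roy \cite{DBR20} observe that imposing a given interpretable hypothesis class can make learning intractable. Corollary~\ref{cor:pac} shows that imposing the nine queries never does. The hardness result of Leland and Choi \cite{LC25} does hold for arbitrary models, but it concerns the approximation of distributions with tractable marginals, and we do not claim counting under an arbitrary term. Blanc, Lange and Tan \cite{BLT21} relax the problem in the opposite way: they keep the classifier and accept explanations that hold with high probability. We change the classifier and keep the queries exact.

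Several ingredients of the proofs are borrowed. The maps $H_{\alpha,\beta}$ are a variant of the powering construction of \cite{AGHP92}, the collision argument is that of the leftover hash lemma \cite{ILL89}, and the variance bound is pairwise independent sampling \cite{CG89}. The closest relatives of Lemma~\ref{lem:marks} are the sparse sets meeting all subcubes of Ellis, Ivan and Leader \cite{EIL24} and the zero-error dispersers of Gabizon and Shaltiel \cite{GS12}. Here we need a hit among the cheapest points for every linear cost. We also need the worst-case bound \eqref{eq:lambda}, which makes marking compatible with exact counting. Finally, changes on rare inputs have been used to mislead explanation tools \cite{SHJ20} and to plant backdoors \cite{GKVZ22}.

\section{On Monotonicity and Short Explanations}\label{sec:limits}

Proposition~\ref{prop:compile} preserves monotonicity in $O(\log n)$ features in polynomial time. We now require it in all features. A \emph{monotone circuit} has only $\wedge$ gates, $\vee$ gates and constants.

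\begin{definition}
A query is \emph{monotonically attainable} if there are a family that offers it and a randomized compiler with the following property. Given a monotone circuit $f$ and $\varepsilon\in(0,1)$, the compiler returns a member $h$ of the family in time polynomial in $|f|$ and $1/\varepsilon$. The function $h$ is monotone, and $\Pr[h(\vec x)\ne f(\vec x)]\le\varepsilon$ for every $\vec x$.
\end{definition}

The problem \textsc{Dual} asks whether a given monotone \dnf\ formula and a given monotone \cnf\ formula are equivalent. It is solvable in quasi-polynomial time \cite{FK96}.

\begin{proposition}\label{prop:mono}\mbox{}
\begin{enumerate}
\item \textup{DPI, EIN} and \textup{IMA} are monotonically attainable.
\item Each of \textup{IIR} and \textup{IMO} is monotonically attainable if and only if $\textsc{Dual}\in\mathsf{BPP}$.
\item None of \textup{EMC[1], ECO[1], MCP, CIN} is monotonically attainable unless $\mathsf{NP}\subseteq\mathsf{BPP}$. This holds even if the input is a monotone $2$-\cnf\ formula.
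\end{enumerate}
\end{proposition}

\begin{proof}
The \emph{test point} of a positive clause is its largest falsifying instance. The test point of a positive term is its smallest model. A monotone function that rejects the test point of a clause entails the clause. One that accepts the test point of a term is entailed by the term.

\emph{Part 1.} Return $f$ itself. A subcube contains a positive instance exactly when its largest point is positive, and a negative instance exactly when its smallest point is negative. This test gives DPI and IMA as in Lemma~\ref{lem:eri}, and EIN by backtracking. For DPI, this is known \cite{MGC21}.

\emph{Part 2.} For monotone classifiers, both queries amount to deciding whether there is a rising edge in a given direction.

Suppose that this is monotonically attainable. Let $D$ be a monotone \dnf\ formula and $K$ a monotone \cnf\ formula, with $s$ terms and clauses in total. Check that $D\models K$ on the test points of $D$, and reject if this fails. Compile $f=D\vee(x_0\wedge K)$ with $\varepsilon=1/(3s+6)$, where $x_0$ is a new feature. There are two cases.
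\begin{itemize}
\item If $D\equiv K$, then with probability at least $2/3$ the function $h$ agrees with $f$ on all $s$ test points. In that case $D\models h\models K$, so $h$ has no rising edge in direction $x_0$.
\item Otherwise $f$ has a rising edge in direction $x_0$, and $h$ keeps it with probability at least $1-2\varepsilon\ge2/3$.
\end{itemize}
Hence $\textsc{Dual}\in\mathsf{BPP}$.

Conversely, suppose that $\textsc{Dual}\in\mathsf{BPP}$. As target family, take the monotone circuits accompanied by a rising edge for each variable that occurs in them. This family offers both queries. Let $R$ be the least power of two with $R\ge2/\varepsilon$.

We use the joint generation method of \cite{BI95,GK99}. Maintain a set of minimal positive instances of $f$ and a set of maximal negative ones, both initially empty. They are the test points of a \dnf\ formula $D$ and of a \cnf\ formula $K$ with $D\models f\models K$. If $D\equiv K$, return $D$. Its minimal positive instances supply the required edges. Otherwise, fix the variables one at a time, testing equivalence at each step, to find $\vec x$ with $D(\vec x)=0$ and $K(\vec x)=1$. Greedy descent from $\vec x$ if $f(\vec x)=1$, or ascent if $f(\vec x)=0$, gives a new element of one of the two sets. Repeat until one of them has $n+R$ elements. Amplify the equivalence tests so that all are correct with probability at least $1-\varepsilon/2$. If a search for $\vec x$ fails, return $D$.

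Suppose that $n+R$ minimal positive instances have been found; the other case is dual. Set aside $n$ of them, so that every coordinate equal to $1$ in some instance found is equal to $1$ in an instance set aside. Draw $\vec y$ uniformly from the remaining $R$, and return
\[
h=f\wedge\bigvee_{i:\,y_i=0}x_i .
\]
This monotone circuit differs from $f$ only at $\vec y$. If $y_i=0$, a rising edge in direction $i$ starts at $\vec y$. If $y_i=1$, one ends at an instance that was set aside. The overall error at each instance is at most $\varepsilon/2+1/R\le\varepsilon$.

\emph{Part 3.} Let $G$ be a graph with $\nu$ vertices and $s\ge1$ edges, and let $\tau$ be the least size of a vertex cover. Compile $f=\bigwedge_{ij\in G}(x_i\vee x_j)$ with $\varepsilon=1/(3s+3)$. With probability at least $2/3$, the function $h$ agrees with $f$ on the $s$ test points and on a fixed minimum cover. Then every model of $h$ is a cover, and every superset of that minimum cover is a model. In this event:
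\begin{itemize}
\item \textbf{EMC[1]} at $\vec 1$ and \textbf{ECO[1]} at $\vec 0$ return an instance with $\tau$ ones.
\item \textbf{MCP} at $\vec 1$ returns $\nu-\tau$.
\item For \textbf{CIN}, apply the reduction to the standard blow-up of $G$. It replaces each vertex by $r=\nu+1$ copies and each edge by a complete bipartite graph. Its largest independent sets have size $r(\nu-\tau)$. Each of its independent sets lies within the copies of an independent set of $G$. So the number of models of $h$ is between $2^{r(\nu-\tau)}$ and $2^{\nu+r(\nu-\tau)}$, and it determines $\tau$.
\end{itemize}
In each case, the vertex cover problem is solved in randomized polynomial time.
\end{proof}

The same reduction shows that neither dependence in Proposition~\ref{prop:compile} can be removed. The randomized ETH implies that vertex cover on $\nu$ vertices has no bounded-error algorithm with running time $2^{o(\nu)}$ \cite{IPZ01}.

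\begin{corollary}
Assume the randomized ETH. For no target family that offers \textup{ECO[1]} does Proposition~\ref{prop:compile} hold with $2^k$ replaced by $2^{o(k)}$, or with $1/\varepsilon$ replaced by $(1/\varepsilon)^{o(1)}$.
\end{corollary}

\begin{proof}
For the first claim, use Part 3 above with $k=n=\nu$. For the second, use the same formula with $k=0$ and $\varepsilon=2^{-\nu}/3$, so that $h\equiv f$ with probability at least $2/3$.
\end{proof}

The last proposition does not depend on the compilation time. It concerns the existence of small classifiers.

\begin{proposition}\label{prop:limits}
Assume that $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.
\begin{enumerate}
\item There are $\varepsilon_0>0$ and monotone $3$-\cnf\ formulae $f_n$ with the following property. Take any family that offers \textup{ECO[1]} and any polynomial $p$. For infinitely many $n$, there is a distribution under which every monotone member of size at most $p(n)$ differs from $f_n$ with probability above $\varepsilon_0$.
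\item For every $\delta\in(0,1/2)$, there are polynomial-size circuits $f_n$ with the following property. Take any family with a polynomial-time algorithm for \textup{DPI} and any polynomial $p$. For infinitely many $n$, there is a distribution such that:
\begin{itemize}
\item every instance in its support has a prime implicant explanation for $f_n$ with at most $n^\delta$ literals;
\item every member of size at most $p(n)$, with probability above $1/3$, either differs from $f_n$ or yields an explanation with more than $n^{1-\delta}$ literals.
\end{itemize}
\end{enumerate}
\end{proposition}

\begin{proof}
Both parts use two standard facts. First, suppose that for every distribution on a finite set of instances, some member of size at most $p(n)$ succeeds with probability at least $\gamma$. By the minimax theorem, a suitably drawn random member then succeeds with probability at least $\gamma$ at each of these instances. Second, a problem that can be decided in polynomial time with bounded error, given such a random member, has polynomial-size circuits. Indeed, one can take a majority over polynomially many draws and fix them, as in \cite{Adl78}.

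\emph{Part 1.} By the PCP theorem and the reductions for graphs of bounded degree \cite{PY91,ALM98}, there is $\eta\in(0,1)$ for which the following problem is $\mathsf{NP}$-hard. Given a graph $G$ with $s$ edges and an integer $b$, distinguish $\tau\le b$ from $\tau>b+\eta s$. Let $\varepsilon_0=\eta/3$, and for $n=\nu+\binom\nu2$ let
\[
f_n=\bigwedge_{1\le i<j\le\nu}(g_{ij}\vee y_i\vee y_j).
\]
If the claim fails, then for all large $\nu$ there is a random monotone member $h$ with error at most $\varepsilon_0$ at each instance. For a graph $G$ on $[\nu]$, let $\vec x_G$ have $\vec y=\vec 0$, and $g_{ij}=0$ exactly on the edges of $G$. One evaluation and one call to ECO[1] give the distance $d$ from $\vec x_G$ to the models of $h$, with $d=\infty$ if there are none.
\begin{itemize}
\item If $\tau\le b$, then $f_n$ has a model within distance $b$ of $\vec x_G$. So $d\le b$ with probability at least $2/3$.
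\item Suppose that $\tau>b+\eta s$. By Markov's inequality, with probability at least $2/3$, $h$ accepts the test points of at most $\eta s$ of the clauses that correspond to edges of $G$. It entails the clauses of the other edges. A model at distance $d$ then yields a cover of size at most $d+\eta s$: take the vertices with $y_i=1$, and one end of each edge that is exceptional or has $g_{ij}=1$. Hence $d>b$.
\end{itemize}
This gives $\mathsf{NP}\subseteq\mathsf{P/poly}$.

\emph{Part 2.} Encode a $3$-\cnf\ formula $\varphi$ on $\nu$ variables by $8\nu^3$ bits that indicate its clauses. Let $s=\nu^{\lceil4/\delta\rceil}$ and $n=8\nu^3+s\nu$. For large $\nu$, we have $8\nu^3+\nu\le n^\delta$ and $n^{1-\delta}\le s/12$. Let $f_n(\varphi,\vec y_1,\dots,\vec y_s)=1$ if and only if some $\vec y_j\in\B^\nu$ satisfies $\varphi$. Every positive instance has an explanation with at most $n^\delta$ literals, since it is enough to fix $\varphi$ and one $\vec y_j$. The same holds for every instance in which $\varphi$ is unsatisfiable.

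If the claim fails, then for all large $\nu$ there is a random member $h$ that, at each of these instances, is correct and yields at most $n^{1-\delta}$ literals with probability at least $2/3$. Given $\varphi$, let $\vec x=(\varphi,\vec 0,\dots,\vec 0)$. Let $A$ be the event that $h(\vec x)=0$ and that the explanation returned at $\vec x$ has at most $n^{1-\delta}$ literals.
\begin{itemize}
\item If $\varphi$ is unsatisfiable, then $\Pr[A]\ge2/3$.
\item Otherwise, draw $j\in[s]$ uniformly, and obtain $\vec x'$ from $\vec x$ by writing a fixed model of $\varphi$ in $\vec y_j$. Given $A$, the explanation mentions no feature of $\vec y_j$ with probability at least $11/12$, and it then forces $h(\vec x')=0$. Since $f_n(\vec x')=1$, we get $\frac{11}{12}\Pr[A]\le\frac13$, that is, $\Pr[A]\le4/11$.
\end{itemize}
Again $\mathsf{NP}\subseteq\mathsf{P/poly}$.
\end{proof}

Monotone $3$-\cnf\ formulae are $3$-decision lists. They are efficiently learnable with monotone hypotheses, by Valiant's elimination algorithm \cite{Val84}. They are efficiently learnable with hypotheses that offer the nine queries, by Corollary~\ref{cor:pac}. By Part 1, no efficient learner achieves both unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.

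\section{Conclusion}\label{sec:concl}

We have shown that the nine XAI queries of \cite{ABB21} can be made tractable together, for any Boolean circuit, while changing each prediction with probability at most $\varepsilon$. The overhead is polynomial in the size of the circuit and in $1/\varepsilon$. Requiring these queries therefore does not reduce what can be learned efficiently. Under standard assumptions, a real loss of accuracy appears when the classifier must also be monotone, or must return short explanations.

The result also shows what a list of tractable queries fails to guarantee. A block classifier may contain an arbitrary neural network, and it still offers the same nine queries as a decision tree. Its answers reflect the marks at least as much as the network. For instance, by Lemma~\ref{lem:marks}, its prime implicant explanations leave only $O(\log|h|)$ features free. A requirement of intelligibility that is meant to exclude such classifiers has to constrain the answers as well as the time needed to compute them.

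Several questions remain. Our polynomials have high degree and the construction is not meant for practical use, so the best exponent of $1/\varepsilon$ is of interest. It would also be useful to identify classes of targets for which the nine queries can be obtained together with short explanations. Finally, Table~\ref{tab} could be extended to other queries, such as equivalence and entailment between classifiers, and to other properties that a user may wish to preserve.

\end{document}
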